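\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}
\title[Two-sided moment estimates in the first Borel-Cantelli Lemma]{Two-sided moment estimates in the first Borel-Cantelli Lemma\\ with a criterion for mean deviation frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\oO$ be the overlap count of a family of events with given summable probabilities and arbitrary dependence. For every nondecreasing $\sS$ with $\sS(0)=0$ we bound $\EE[\sS(\oO)]$ by an explicit series, which is termwise at most the series of Estrada and H\"ogele and is at most twice the best possible bound. Its convergence is necessary and sufficient for the moment to be finite for all such families. Applications include a criterion for mean deviation frequencies and an integral test for doubling functions of cumulated errors with given marginal laws.
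\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\noindent The first Borel-Cantelli Lemma needs no information on the dependence between the events $(E_n)_{n\in\NN}$, where $\NN=\{1,2,\dots\}$. As soon as the probabilities $p_n=\PP(E_n)$ have finite tail sums
\[
C_n:=\sum_{m=n}^\infty p_m,
\]
the overlap count $\oO:=\sum_{n=1}^\infty\ind_{E_n}$ is a.s.\ finite. Estrada and H\"ogele \cite[Theorem 1]{EH22} turned this into a moment estimate. With the indexing of \cite{EHS23}, their main theorem states that for all weights $a_n\ge0$
\begin{equation}\label{e:EH}
\EE[\sS(\oO)]\le\sum_{n=1}^\infty a_nC_n,\qquad\mbox{where}\quad \sS(N):=\sum_{n=1}^Na_n,\quad\sS(0):=0.
\end{equation}
They ask what the rate of decay of $p_n$ alone implies about the moments of $\oO$, and they point out that \eqref{e:EH} is not optimal.

Relabelling the events and removing null events does not change the law of $\oO$, and the nonincreasing order minimizes every $C_n$. \emph{We therefore assume throughout that $p=(p_n)_{n\in\NN}$ is a nonincreasing summable sequence in $[0,1]$.} The best possible right-hand side in \eqref{e:EH} is
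\[
V(a,p):=\sup\big\{\EE[\sS(\oO)]~\big|~\PP(E_n)=p_n\mbox{ for all }n\in\NN\big\},
\]
where the probability space may vary. We answer two questions.
\begin{enumerate}
\item[i.)] Is there an explicit series which equals $V(a,p)$ up to a universal factor, for \textit{all} $a$ and $p$?
\item[ii.)] For which $a$ and $p$ is $\EE[\sS(\oO)]$ finite \textit{whatever the dependence}, and for which $p$ does \eqref{e:EH} always decide this?
\end{enumerate}

\noindent The earlier work falls into three groups. 1.) The estimate \eqref{e:EH} was developed further in \cite{HS23,EHS23}. In particular, \cite[Lemma 1]{EHS23} shows for positive nondecreasing weights that the same series controls the last occurrence index. 2.) The value $V(a,p)$ is classical for two kinds of weights. For convex $\sS$ nested events are extremal, see Meilijson and N\'adas \cite{MN79}. For a single nonzero weight, R\"uger \cite{Ru78} found the largest value $R_n$ of $\PP(\oO\ge n)$ for finite families, see \eqref{e:R} below. For general weights these two results give
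\begin{equation}\label{e:classical}
V(a,p)\le\sum_{n=1}^\infty p_n\max_{m\le n}a_m\qquad\mbox{and}\qquad V(a,p)\le\sum_{n=1}^\infty a_nR_n .
\end{equation}
All three series in \eqref{e:EH} and \eqref{e:classical} can diverge while $V(a,p)$ is finite (Example~\ref{ex:log}). 3.) For finite families $V(a,p)$ is the value of a linear program \cite{Ha65}, and the theorems of Lorentz, Gale and Ryser \cite{Lo49,Ga57,Ry57} reduce it to an optimization under a majorization constraint. Duality and extreme points for such problems are treated in \cite{DM19,KMS21}. These results describe the possible laws and certify optimizers, but leave an optimization to be carried out for each $a$ and $p$.

We evaluate this optimization problem explicitly up to a factor $2$, with no regularity assumption on $a$ or $p$. Our first main result (Theorem~\ref{t:main}) replaces $a_n$ by a reduced weight $d_n$, given by a one-line recursion, such that
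\[
\frac12\sum_{n=1}^\infty d_nR_n\le V(a,p)\le\sum_{n=1}^\infty d_nR_n,\qquad 0\le d_n\le a_n,\qquad R_n\le C_n.
\]
Thus \eqref{e:EH} is improved term by term, and no estimate under the same hypotheses can gain more than a further factor $2$. Our second main result (Theorem~\ref{t:block}) is a formula without recursion, with larger constants. We also identify the sequences $p$ for which a criterion linear in the weights exists (Corollary~\ref{c:linear}). To our knowledge, no explicit two-sided estimate or finiteness criterion valid for all $a$ and $p$ was known. In Section~\ref{s:appl} we apply the results to mean deviation frequencies and prove a counterpart for series of nonnegative random variables, which is two-sided for doubling moment functions (Theorem~\ref{t:series}).

Two general techniques are borrowed. The lower bound in Theorem~\ref{t:main} is a dual fitting argument, as in the analysis of greedy covering algorithms \cite{Ch79}. The blocks in Theorem~\ref{t:block} follow the discretization method for weighted inequalities, see \cite{GP03}.

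\section{\textbf{The main results: two-sided moment estimates for the overlap count}}

\noindent Subsection~\ref{ss:laws} describes the laws that the overlap count can dominate. Subsections~\ref{ss:main} and~\ref{ss:block} treat questions i.) and ii.), respectively.

\subsection{Admissible laws for the overlap count}\label{ss:laws}

We call an $\NN_0$-valued random variable $Y$ \emph{admissible} if
\[
\EE[(Y-k)^+]\le C_{k+1}\qquad\mbox{for all }k\in\NN_0.
\]
The next statement is a version of the Lorentz-Gale-Ryser theorem and is not new in substance. We include a proof, by Ryser's greedy construction, since we need infinitely many events.

\begin{prop}\label{p:GR}
If $\PP(E_n)\le p_n$ for all $n$, then $\oO$ is admissible. Conversely, for every admissible $Y$ on an atomless probability space there are events with $\PP(E_n)=p_n$, $n\in\NN$, and $\oO\ge Y$ a.s. In particular, $V(a,p)\ge\EE[\sS(Y)]$ for every admissible $Y$.
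\end{prop}

\begin{proof}
The first claim follows from $(\oO-k)^+\le\sum_{n>k}\ind_{E_n}$. For the converse set $Y_0:=Y$. Given $Y_{n-1}$, choose an event $E_n$ of probability $p_n$ on which $Y_{n-1}$ is largest. This means that for each $k$ the event $E_n$ contains or is contained in $\{Y_{n-1}>k\}$. Set $Y_n:=(Y_{n-1}-\ind_{E_n})^+$. We claim that $\EE[(Y_n-k)^+]\le C_{n+k+1}$ for all $k\in\NN_0$. This holds for $n=0$, and by induction
\begin{align*}
\EE[(Y_n-k)^+]&=\EE[(Y_{n-1}-k)^+]-\min\{p_n,\PP(Y_{n-1}>k)\}\\
&=\max\big\{\EE[(Y_{n-1}-k)^+]-p_n,~\EE[(Y_{n-1}-k-1)^+]\big\}\\
&\le\max\{C_{n+k}-p_n,\,C_{n+k+1}\}=C_{n+k+1},
\end{align*}
since $p_n\ge p_{n+k}$. Hence $\EE[(Y-\oO)^+]\le\EE[Y_n]\le C_{n+1}\to0$.
\end{proof}

\noindent R\"uger's bound is
\begin{equation}\label{e:R}
R_n:=\min\Big\{1,~\min_{0\le k<n}\frac{C_{k+1}}{n-k}\Big\},\qquad n\in\NN.
\end{equation}
If $R_n=1$, set $\theta_n:=0$. Otherwise let $k_n$ be the largest integer attaining the inner minimum, and set $\theta_n:=1/(n-k_n)$. The nondecreasing affine functions
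\[
h_n(x):=1+\theta_n(x-n)
\]
satisfy, for every admissible $Y$ and all $m,n\in\NN$,
\begin{equation}\label{e:h}
\EE[h_m(Y)^+]\le R_m\qquad\mbox{and}\qquad h_m(n)\,R_n\le R_m.
\end{equation}
Indeed, both inequalities are trivial if $R_m=1$. Otherwise $h_m(x)=(x-k_m)/(m-k_m)$ and $R_m=C_{k_m+1}/(m-k_m)$. The first inequality then follows from admissibility, and the second from
\begin{equation}\label{e:Rk}
(n-k)R_n\le C_{k+1}\qquad\mbox{for all }n\in\NN,~k\in\NN_0.
\end{equation}
Since $h_m\ge1$ on $[m,\infty)$, \eqref{e:h} shows that $(R_n)_{n\in\NN}$ is nonincreasing and that $\PP(\oO\ge n)\le R_n$. By \eqref{e:Rk}, the variable which equals $n$ with probability $R_n$ and $0$ otherwise is admissible. Hence $R_n$ is the largest possible value of $\PP(\oO\ge n)$.

\subsection{The first main result: all moments up to a factor two}\label{ss:main}

The idea is to cover $\sS$ from left to right by multiples of the functions $h_n$. A unit of $h_n$ costs $R_n$, and at $n$ we pay only for the part of $\sS(n)$ which is not yet covered.

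\begin{defn}
For weights $a_n\ge0$ with partial sums $\sS$, the \emph{reduced weights} $d_n$ and the series $\Psi$ are
\begin{equation}\label{e:d}
d_n:=\Big(\sS(n)-\sum_{m=1}^{n-1}d_m\,h_m(n)\Big)^+,\quad n\in\NN,\qquad\qquad\Psi(a,p):=\sum_{n=1}^\infty d_nR_n .
\end{equation}
\end{defn}

\begin{thm}[Two-sided moment estimate for the overlap count]\label{t:main}
Let $p$ be a nonincreasing summable sequence in $[0,1]$ and $a$ any nonnegative sequence.
\begin{enumerate}
\item We have $0\le d_n\le a_n$ and $R_n\le C_n$ for all $n$. Every family of events with $\PP(E_n)\le p_n$, $n\in\NN$, satisfies
\[
\EE[\sS(\oO)]\le\Psi(a,p).
\]
\item We have
\begin{equation}\label{e:main}
\tfrac12\Psi(a,p)\le V(a,p)\le\Psi(a,p).
\end{equation}
If $\Psi(a,p)=\infty$, there is a family with $\PP(E_n)=p_n$, $n\in\NN$, and $\EE[\sS(\oO)]=\infty$.
\item The universal constants $\frac12$ and $1$ in \eqref{e:main} are best possible for the series $\Psi$.
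\end{enumerate}
\end{thm}

\begin{proof}
\textit{Step 1: the upper bound.} Let $\varphi_n:=\sum_{m\le n}d_mh_m$ and $\varphi_0:=0$. Since $h_n(n)=1$, the recursion \eqref{e:d} gives
\begin{equation}\label{e:cover}
\varphi_n(n)\ge\sS(n),\qquad\mbox{with equality if }d_n>0.
\end{equation}
Therefore $\varphi_{n-1}(n)\ge\varphi_{n-1}(n-1)\ge\sS(n-1)$, which yields $d_n\le a_n$. The choice $k=n-1$ in \eqref{e:R} yields $R_n\le C_n$. By \eqref{e:cover} we have $\sS(\oO)\le\sum_{m}d_mh_m(\oO)^+$ a.s. Taking expectations and using Proposition~\ref{p:GR} and \eqref{e:h} proves item (1).

\smallskip
\noindent\textit{Step 2: a measure which reproduces the partial sums of $\Psi$.} For the lower bound we may assume $\Psi(a,p)>0$. Fix $N$ with $\Psi_N:=\sum_{n\le N}d_nR_n>0$. Let $n_1<\dots<n_r$ be the indices $n\le N$ with $d_nR_n>0$, and set
\[
\rho_i:=R_{n_i},\qquad\ell_i:=h_{n_i}/\rho_i,\qquad i=1,\dots,r.
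\]
By \eqref{e:h} we have $\ell_i(n_j)\le1/\rho_j=\ell_j(n_j)$ for all $i,j$. Thus the affine function $\ell_{i+1}-\ell_i$ is nonpositive at $n_i$ and nonnegative at $n_{i+1}$. It is therefore nonnegative on $[n_{i+1},\infty)$.

Define $\mu_1,\dots,\mu_r$ by the triangular system
\begin{equation}\label{e:system}
\sum_{j=i}^r\mu_j\,\ell_i(n_j)=1,\qquad i=1,\dots,r.
\end{equation}
Then $\mu_r=\rho_r$, and subtracting consecutive equations gives
\[
\frac{\mu_i}{\rho_i}=\sum_{j=i+1}^r\mu_j\big(\ell_{i+1}(n_j)-\ell_i(n_j)\big),\qquad i<r.
\]
By backward induction all $\mu_i$ are nonnegative. Since $(R_n)$ is nonincreasing, every $m\le n_j$ with $d_m>0$ is one of $n_1,\dots,n_j$. The equality case of \eqref{e:cover} and \eqref{e:system} now give
\begin{equation}\label{e:value}
\sum_{j=1}^r\mu_j\sS(n_j)=\sum_{j=1}^r\mu_j\sum_{i=1}^jd_{n_i}\rho_i\,\ell_i(n_j)=\sum_{i=1}^rd_{n_i}\rho_i=\Psi_N.
\end{equation}

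\smallskip
\noindent\textit{Step 3: the measure is admissible up to a factor $2$.} We claim that
\begin{equation}\label{e:two}
\sum_{j=1}^r\mu_j\le1\qquad\mbox{and}\qquad\sum_{j=1}^r\mu_j(n_j-k)^+\le2\,C_{k+1}\quad\mbox{for all }k\in\NN_0.
\end{equation}
Set $q_i:=\sum_{j\ge i}\mu_j$ and $e_i:=\sum_{j\ge i}\mu_j(n_j-n_i)\ge0$. Equation \eqref{e:system} reads $q_i+\theta_{n_i}e_i=\rho_i$. In particular $q_i\le\rho_i\le1$, which proves the first claim. For $2\le j\le r$ the same equation gives
\[
e_{j-1}=e_j+(n_j-n_{j-1})q_j=h_{n_j}(n_{j-1})\,e_j+(n_j-n_{j-1})\rho_j.
\]
We multiply by $\rho_{j-1}$ and use $h_{n_j}(n_{j-1})\rho_{j-1}\le\rho_j$ from \eqref{e:h}, to get
\begin{equation}\label{e:tele}
\rho_{j-1}e_{j-1}\le\rho_je_j+(n_j-n_{j-1})\rho_{j-1}\rho_j.
\end{equation}
The second claim is trivial for $k\ge n_r$. For $k<n_r$ let $i$ be the first index with $n_i>k$. Put $\sigma_{i-1}:=\rho_i$, $\sigma_j:=\rho_j$ for $i\le j\le r$, and $\sigma_{r+1}:=0$. This sequence is nonincreasing. We sum \eqref{e:tele} over $j>i$, use $e_r=0$ and $q_i\le\rho_i$, and collect the coefficients of each $n_j-k$:
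\begin{align*}
\rho_i\sum_{j=1}^r\mu_j(n_j-k)^+&=\rho_i(n_i-k)q_i+\rho_ie_i
\le(n_i-k)\rho_i^2+\sum_{j=i+1}^r(n_j-n_{j-1})\rho_{j-1}\rho_j\\
&=\sum_{j=i}^r(n_j-k)\rho_j\,(\sigma_{j-1}-\sigma_{j+1})
\le C_{k+1}\sum_{j=i}^r(\sigma_{j-1}-\sigma_{j+1})=C_{k+1}(2\rho_i-\rho_r).
\end{align*}
The last inequality is \eqref{e:Rk}. Division by $\rho_i$ proves \eqref{e:two}.

\smallskip
\noindent\textit{Step 4: the lower bound.} Let $Y^{(N)}$ equal $n_j$ with probability $\mu_j/2$, $j=1,\dots,r$, and $0$ otherwise. It is admissible by \eqref{e:two}, and $\EE[\sS(Y^{(N)})]=\Psi_N/2$ by \eqref{e:value}. Proposition~\ref{p:GR} and $N\to\infty$ give \eqref{e:main}. If $\Psi(a,p)=\infty$, choose $N_i$ with $\Psi_{N_i}\ge2^{i}$, $i\in\NN$. Mixing the laws of the $Y^{(N_i)}$ with weights $2^{-i}$ gives an admissible $Y$ with $\EE[\sS(Y)]=\infty$, and Proposition~\ref{p:GR} provides the events. This proves item (2).

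\smallskip
\noindent\textit{Step 5: the constants.} If $a_n=1$ and all other weights vanish, then $\Psi(a,p)=R_n=V(a,p)$. Next let $a\equiv1$, and let $p_n=1/N$ for $n\le N$ and $p_n=0$ for $n>N$. Then $V(a,p)=\EE[\oO]=1$ and $R_m=1/m$ for $m\le N$. Moreover $d_1=1$, $h_1\equiv1$ and $h_m(N)=N/m$ for $2\le m\le N$. Hence \eqref{e:cover} gives $1+N\sum_{m=2}^Nd_mR_m\ge N$, that is, $\Psi(a,p)\ge2-1/N$. This proves item (3).
\end{proof}

\begin{rem}
Theorem~\ref{t:main} does not give the exact value of $V(a,p)$ in general. For nondecreasing weights the exact value is the classical one, $\sum_na_np_n$, and $\Psi(a,p)$ can be larger, as Step 5 shows.
\end{rem}

\subsection{The second main result: a finiteness criterion in closed form}\label{ss:block}

The recursion can be avoided by grouping the indices according to the size of the tail sums. The sets
\[
I_j:=\{n\in\NN~|~2^{-j-1}C_1<C_n\le2^{-j}C_1\},\qquad j\in\NN_0,
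\]
are finite, possibly empty, intervals of integers, and they partition $\{n~|~p_n>0\}$.

\begin{thm}[Block criterion]\label{t:block}
Under the hypotheses of Theorem~\ref{t:main} let
\[
B(a,p):=\sum_{j=0}^\infty B_j,\qquad B_j:=\max_{n\in I_j}~R_n\sum_{m\in I_j,\,m\le n}a_m,
\]
where $B_j:=0$ if $I_j$ is empty. Then
\[
\tfrac14B(a,p)\le V(a,p)\le3B(a,p).
\]
In particular, $\EE[\sS(\oO)]<\infty$ for every family with $\PP(E_n)=p_n$, $n\in\NN$, if and only if $B(a,p)<\infty$.
\end{thm}

\begin{proof}
Let $\sS_j(N):=\sum_{m\in I_j,\,m\le N}a_m$. Since $\oO\le\#\{n~|~p_n>0\}$ a.s., we have $\sS(\oO)=\sum_j\sS_j(\oO)$ a.s. Fix a nonempty $I_j$ and let $b:=\min I_j$. For $n\in I_j$ we have $R_n>0$, and $\theta_n$ equals $0$ or $R_n/C_{k_n+1}$. Hence $\theta_n\le R_n/C_n\le2R_n/C_b$. Together with \eqref{e:h} this gives
\[
\frac1{R_n}=\frac{h_n(b)+\theta_n(n-b)}{R_n}\le\frac1{R_b}+\frac{2(n-b)}{C_b},\qquad n\in I_j.
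\]
Now $\sS_j(n)\le B_j/R_n$ on $I_j$, while $\sS_j$ vanishes below $b$ and is constant from $\max I_j$ on. Consequently
\[
\EE[\sS_j(\oO)]\le B_j\Big(\frac{\PP(\oO\ge b)}{R_b}+\frac{2\,\EE[(\oO-b)^+]}{C_b}\Big)\le3B_j,
\]
and the upper bound follows.

For the lower bound choose one maximizer in each nonempty $I_j$, list them as $n_1<n_2<\dots$, and put $n_0:=0$. Define $Y$ by
\[
\PP(Y\ge n):=R_{n_i}/4\qquad\mbox{for }n_{i-1}<n\le n_i,
\]
and $\PP(Y\ge n):=0$ beyond the last $n_i$ if the list is finite. This is a law on $\NN_0$ because $R_n\downarrow0$. We have $\EE[\sS(Y)]=\sum_na_n\PP(Y\ge n)\ge B(a,p)/4$, so it remains to show that $Y$ is admissible. Given $k$, let $i$ be the first index with $n_i>k$; if there is none, then $(Y-k)^+=0$. The definition of the blocks gives $C_{n_{i+s}}\le2^{1-s}C_{n_i}$ for $s\ge1$. By \eqref{e:Rk},
\[
4\,\EE[(Y-k)^+]=(n_i-k)R_{n_i}+\sum_{l>i}(n_l-n_{l-1})R_{n_l}\le C_{k+1}+\sum_{l\ge i}C_{n_l}\le C_{k+1}+3C_{n_i}\le4C_{k+1}.
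\]
The last assertion of the theorem now follows from Theorem~\ref{t:main}, item (2).
\end{proof}

\noindent The series in \eqref{e:EH} is linear in the weights, whereas $\Psi$ and $B$ are not. In general this cannot be avoided. We call a nonnegative sequence $(c_n)_{n\in\NN}$ a \emph{linear test} for $p$ if, for every nonnegative $a$, the conditions $V(a,p)<\infty$ and $\sum_na_nc_n<\infty$ are equivalent.

\begin{cor}[Existence of linear tests]\label{c:linear}
Assume that $p_n>0$ for all $n$.
\begin{enumerate}
\item A linear test exists if and only if $\sup_nC_n^{-1}\sum_{m\ge n}R_m<\infty$. In this case $(R_n)$ is one.
\item The sequence $(C_n)$ of \eqref{e:EH} is a linear test if and only if $\sup_nC_n^{-1}\sum_{m\ge n}C_m<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $c=(R_n)$ or $c=(C_n)$, and suppose that $\sum_{m\ge n}c_m\le KC_n$ for all $n$, where we may take $K\ge c_1$. Then $\PP(Y\ge n):=c_n/K$ defines an admissible $Y$. Hence $K^{-1}\sum_na_nc_n\le V(a,p)\le\sum_na_nc_n$, and $c$ is a linear test.

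Conversely, let $c$ be a linear test. The functionals $V(\cdot,p)$ and $a\mapsto\sum_na_nc_n$ are monotone, positively homogeneous and countably subadditive, and they are finite on the same set. Call them $F_1,F_2$, in either order. Then $F_1\le KF_2$ for some $K>0$. Otherwise there would be $a^{(i)}$ with $F_2(a^{(i)})\le2^{-i}$ and $F_1(a^{(i)})\ge2^i$, and $a=\sum_ia^{(i)}$ would satisfy $F_2(a)<\infty=F_1(a)$. Testing with a single nonzero weight gives $R_n\le Kc_n$. Testing with $a_m=\ind_{\{m\ge n\}}$ gives $\sum_{m\ge n}c_m\le KC_n$. This proves the necessity in both items.
\end{proof}

\noindent In the examples $\asymp$ denotes equality up to factors which are bounded and bounded away from zero.

\begin{exm}
Let $p_n=n^{-q}$ with $q>1$. The inequalities
\begin{equation}\label{e:Rsimple}
\min\{1,C_n/n\}\le R_n\le2\,C_{\lfloor n/2\rfloor+1}/n,
\end{equation}
which hold for every $p$, give $R_n\asymp n^{-q}$. By Corollary~\ref{c:linear} the exact condition is $\sum_na_nn^{-q}<\infty$, while \eqref{e:EH} requires $\sum_na_nn^{1-q}<\infty$. For this regular sequence the second bound in \eqref{e:classical} already has the right order.
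\end{exm}

\begin{exm}\label{ex:log}
Let $p_n=(n+2)^{-1}(\ln(n+2))^{-2}$. Then $C_n\asymp1/\ln(n+2)$, and $R_n\asymp1/(n\ln(n+2))$ by \eqref{e:Rsimple}. Fix $\gamma\ge0$, and let $a_n=i^\gamma n$ if $n=2^{i^2}$, $i\in\NN$, and $a_n=0$ otherwise. At $n=2^{i^2}$ we have $\sS(n)\le2a_n$ and $a_nR_n\asymp i^{\gamma-2}$, and $n\in I_j$ implies $i^2\asymp2^j$. Hence $B_j\asymp2^{j(\gamma-2)/2}$ for the infinitely many blocks which carry a nonzero weight. By Theorem~\ref{t:block},
\[
\EE[\sS(\oO)]<\infty\mbox{ for all families with these probabilities}\qquad\Longleftrightarrow\qquad\gamma<2.
\]
The series in \eqref{e:EH} and the first series in \eqref{e:classical} are at least $\sup_na_nC_n=\infty$ for every $\gamma\ge0$. The second series in \eqref{e:classical} converges only for $\gamma<1$. For nested events $\EE[\sS(\oO)]=\sum_na_np_n$ is finite exactly for $\gamma<3$. So neither the earlier bounds nor the nested case locate the threshold.
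\end{exm}

\section{\textbf{Applications to deviation frequencies and cumulated errors}}\label{s:appl}

\subsection{The mean deviation frequencies implied by the error laws}

For $\e\in(0,1)$ let $\La_\e:\NN_0\to[0,\infty)$ be nondecreasing with $\La_\e(0)=0$. Following \cite{EH22}, random vectors $X_n$ converge to $X$ a.s.\ with \emph{mean deviation frequency (MDF) of order $\La_\e$} if $X_n\to X$ a.s.\ and
\[
\EE[\La_\e(\oO_\e)]<\infty\quad\mbox{for all }\e\in(0,1),\qquad\mbox{where }\oO_\e:=\sum_{n=1}^\infty\ind_{\{|X_n-X|>\e\}}.
\]

\begin{cor}[Criterion for MDF convergence]
Let $\nu_n$, $n\in\NN$, be laws on $[0,\infty)$ with $\sum_n\nu_n((\e,\infty))<\infty$ for all $\e\in(0,1)$. Let $p^\e$ be the nonincreasing rearrangement of $(\nu_n((\e,\infty)))_{n\in\NN}$, and let $a_n^\e:=\La_\e(n)-\La_\e(n-1)$. The following are equivalent.
\begin{enumerate}
\item Whenever $|X_n-X|$ has law $\nu_n$ for all $n$, we have $X_n\to X$ a.s.\ with MDF of order $\La_\e$.
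\item $\Psi(a^\e,p^\e)<\infty$ for all $\e\in(0,1)$.
\end{enumerate}
In this case $\EE[\La_\e(\oO_\e)]\le\Psi(a^\e,p^\e)$.
\end{cor}

\begin{proof}
The first Borel-Cantelli Lemma and Theorem~\ref{t:main} show that (2) implies (1) and the estimate. If (2) fails at $\e$, Theorem~\ref{t:main} gives, after relabelling, events with $\PP(E_n)=\nu_n((\e,\infty))$ and $\EE[\La_\e(\oO)]=\infty$. Set $X=0$. On an enlarged space draw $X_n$ from $\nu_n$ conditioned on $(\e,\infty)$ if $E_n$ occurs, and from $\nu_n$ conditioned on $[0,\e]$ otherwise. Then $X_n$ has law $\nu_n$ and $\oO_\e=\oO$ a.s., so (1) fails.
\end{proof}

\subsection{An integral test for weighted overlaps and cumulated errors}

The count $\oO_\e$ ignores the time and the size of a deviation. To include them we consider series $Z=\sum_nZ_n$ of nonnegative random variables with given laws $\nu_n$, such as $Z_n=w_n\ind_{E_n}$ with $w_n\ge0$, or $Z_n=(|X_n-X|-\e)^+$. Convex functions of $Z$ are covered by \cite{MN79}; for bounds on single quantiles and tail probabilities see \cite{BLLW,LT26}. Here we assume neither convexity nor concavity.

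Let $g_n:(0,1)\to[0,\infty)$ be nonincreasing with law $\nu_n$ under Lebesgue measure, and set
\[
G:=\sum_{n=1}^\infty g_n,\qquad M(y):=\sum_{n=1}^\infty\int_0^1\min\{g_n(u)/y,1\}\,du,\qquad\kappa:=\inf\{y>0~|~M(y)\le2\}.
\]
We assume $M(1)<\infty$. Then $Z<\infty$ a.s.\ for every coupling of the $\nu_n$, and $G$ is finite. The function $M$ is continuous and nonincreasing on $(0,\infty)$ and tends to $0$. Thus $\kappa<\infty$, and $M(\kappa)=2$ if $\kappa>0$.

\begin{thm}[Integral test for series with given marginals]\label{t:series}
Assume $M(1)<\infty$. Let $\La:[0,\infty)\to[0,\infty)$ be nondecreasing and right-continuous with $\La(0)=0$. Define
\[
J:=\La(\kappa)+\sum_{n=1}^\infty\int_0^1\psi_n(u)\,du,\qquad\psi_n(u):=\sup\Big\{g_n(u)\frac{\La(y)}{y}~\Big|~g_n(u)\le y\le G(u),~y>\kappa\Big\},
\]
with $\sup\emptyset:=0$. Then, with suprema over all couplings of the laws $\nu_n$,
\begin{equation}\label{e:series}
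\sup\EE[\La(Z/2)]\le J\le19\,\sup\EE[\La(Z)].
\end{equation}
If in addition there is $D\ge1$ with $\La(2y)\le D\La(y)$ for all $y\ge0$, then $J/19\le\sup\EE[\La(Z)]\le DJ$, and $\EE[\La(Z)]$ is finite for every coupling if and only if $J<\infty$.
\end{thm}

\begin{proof}
By right-continuity the supremum defining $\psi_n(u)$ may be restricted to rational $y$ and $y=G(u)$, so $\psi_n$ is measurable.

\smallskip
\noindent\textit{Step 1: the first inequality.} After enlarging the probability space we may write $Z_n=g_n(U_n)$ a.s., where each $U_n$ is uniform on $(0,1)$. Put $y:=Z/2$. It suffices to show that a.s.
\[
\La(y)\le\La(\kappa)+\sum_n\psi_n(U_n).
\]
This is clear if $y\le\kappa$, so let $y>\kappa$. If $Z_n\ge y$ for some $n$, then $\psi_n(U_n)\ge\La(Z_n)\ge\La(y)$. Otherwise let $H:=\{n~|~G(U_n)<y\}$. For finite nonempty $F\subset H$ and $u:=\min_{n\in F}U_n$ we have $\sum_{n\in F}Z_n\le G(u)<y$. Hence $\sum_{n\notin H}Z_n\ge y$. For $n\notin H$ we have $g_n(U_n)\le y\le G(U_n)$, so $\psi_n(U_n)\ge Z_n\La(y)/y$. Summing over $n\notin H$ gives the claim.

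\smallskip
\noindent\textit{Step 2: splitting $J$.} For those $j\in\mathbb Z$ for which the set is nonempty let $x_j:=\min\{y\ge\kappa~|~\La(y)\ge2^j\}$. The minimum exists by right-continuity, and $x_j>0$. Let $y$ be as in the definition of $\psi_n(u)$, with $2^j\le\La(y)<2^{j+1}$, so that $x_j\le y$. If $g_n(u)>x_j$, then $g_n(u)>\kappa$ and $g_n(u)\La(y)/y\le2\La(g_n(u))$. Otherwise $g_n(u)\le x_j\le G(u)$ and $g_n(u)\La(y)/y\le2^{j+1}g_n(u)/x_j$. Therefore $J\le\La(\kappa)+2J_1+2J_2$, where
\[
J_1:=\sum_n\int_{\{g_n>\kappa\}}\La(g_n)\,du,\qquad J_2:=\sum_n\int_0^1\sup\Big\{\frac{2^jg_n(u)}{x_j}~\Big|~j:\ g_n(u)\le x_j\le G(u)\Big\}\,du.
\]
Let $W:=\sup\EE[\La(Z)]$. We show that $\La(\kappa)\le3W$, $J_1\le2W$ and $J_2\le6W$, which gives $J\le19W$.

\smallskip
\noindent\textit{Step 3: the first two terms.} For $\kappa=0$ we have $\La(\kappa)=0$. For $\kappa>0$ take the $Z_n$ independent. Then $\sum_n\min\{Z_n,\kappa\}$ has mean $2\kappa$ and variance at most $2\kappa^2$. Cantelli's inequality gives $\PP(Z>\kappa)\ge1/3$, so $\La(\kappa)\le3W$.

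Next, $\sum_n\nu_n((\kappa,\infty))\le\lim_{y\downarrow\kappa}M(y)\le2$. Choose a coupling in which the events $\{Z_n>\kappa\}$ are consecutive half-open arcs on a circle of length $1$. At most two of them occur together, so $\sum_n\La(Z_n)\ind_{\{Z_n>\kappa\}}\le2\La(Z)$. Hence $J_1\le2W$.

\smallskip
\noindent\textit{Step 4: the term $J_2$.} By monotone convergence we may restrict the sum in $J_2$ to $n\le N$ and the supremum to $|j|\le N$, leaving $G$ unchanged. Let $A_{n,j}$ be the set of $u$ for which $j$ is the least maximizer in this supremum. For fixed $n$ these sets are disjoint. The restricted quantity equals $2\sum_j2^jt_j$, where
\[
t_j:=\frac1{2x_j}\sum_{n\le N}\int_{A_{n,j}}g_n\,du.
\]
Let $x_*$ be the least of the $x_j$ with $|j|\le N$. On $A_{n,j}$ we have $g_n/x_j\le\min\{g_n/x_*,1\}$, so $\sum_jt_j\le M(x_*)/2\le1$. Let $u_j$ be the Lebesgue measure of $\{G\ge x_j\}$, so that $A_{n,j}\subset(0,u_j]$. Since $G\ge x_j$ implies $2^j\le\La(G)$, and since $(g_n)$ is itself a coupling,
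\begin{equation}\label{e:small}
\sum_{j:\,t_j\le u_j}2^jt_j\le\sum_j2^ju_j\le2\int_0^1\La(G)\,du\le2W.
\end{equation}

Now let $t_j>u_j$. For $n\le N$ let $\xi_{n,j}$ have the law of $g_n\ind_{A_{n,j}}$ under the uniform distribution on $(0,t_j)$. These variables take values in $[0,x_j]$, and their means add up to $2x_j$. They can be coupled so that their sum stays in an interval of length $x_j$. This is a known balancing argument, cf.\ \cite{EWW15}: couple each new variable countermonotonically with the sum of the previous ones, and note that if a nondecreasing and a nonincreasing function both have oscillation at most $x_j$, then so does their sum. The interval contains the mean $2x_j$, so $\sum_n\xi_{n,j}\ge x_j$ a.s.

For the indices with $t_j>u_j$ choose disjoint events $\Omega_j$ of probability $t_j$. Let $(Z_n')_{n\le N}$ have the joint law of $(\xi_{n,j})_{n\le N}$ conditionally on $\Omega_j$, and let it vanish outside these events. For $s\ge0$,
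\[
\PP(Z_n'>s)\le\sum_j\mathrm{Leb}\big(A_{n,j}\cap\{g_n>s\}\big)\le\nu_n((s,\infty)).
\]
On an enlarged space there is therefore a coupling $(Z_n)_{n\in\NN}$ of the $\nu_n$ with $Z_n\ge Z_n'$ for $n\le N$. It satisfies $\La(Z)\ge\La(x_j)\ge2^j$ a.s.\ on $\Omega_j$, so $\sum_{j:\,t_j>u_j}2^jt_j\le W$. Together with \eqref{e:small} this gives $J_2\le6W$ and proves \eqref{e:series}.

Under the doubling condition, \eqref{e:series} gives $W\le DJ$. If $J=\infty$, there are couplings with $\EE[\La(Z)]\ge2^i$, $i\in\NN$, and their mixture with weights $2^{-i}$ is a coupling with $\EE[\La(Z)]=\infty$.
\end{proof}

\begin{rem}
Without the doubling condition, $\sup\EE[\La(Z)]$ is not bounded by a universal multiple of $J$. Take the indicators of $k-1$ events of probability $1/k$ and of $k$ events of probability $1/k^2$, and let $\La=\ind_{[k,\infty)}$. Then $\kappa=0$ and $J=(2k-1)/k^3$. If the first $k-1$ events coincide and the others partition them, then $\EE[\La(Z)]=1/k$. Thus Theorem~\ref{t:series} does not contain Theorems~\ref{t:main} and~\ref{t:block}, which need no growth condition on $\sS$.
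\end{rem}

\end{document}
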